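# The best choice of interior points in a minimization method that embeds the feasible set and the epigraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the choice of interior points can speed up the cutting method of Zabotin, Shulgina and Yarullin, and its version with $m$ interior points. We count the base iterations whose objective value is at least $\delta$ below the optimum, in the worst case over the admissible solutions of the auxiliary problems and the admissible cuts. For every solvable convex problem in $\mathbb R^n$ whose feasible set has an interior, some interior point makes this count at most $2^{n+1}$. For $m\le n$, some $m$ points make it at most $8m\,4^{n/m}$. The points depend on the problem and on $\delta$, but the bounds do not. Conversely, for $n\ge2$ and $m\le n$ there is a linear program on which the count is at least $2^{n/(32m)-1/2}$ for every choice of $m$ points. Thus the number of points necessary and sufficient for a polynomial count has order $n/\log n$.

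## 1. Introduction

Many cutting methods descended from Kelley's method [1] (e.g. [2–5]) place each cut on the segment that joins the current point to an interior point. The method of Zabotin, Shulgina and Yarullin [3] uses two such points, one for the feasible set and one for the epigraph. We call them *centres*. The method converges for arbitrary centres, even if all cuts of the epigraph are discarded at every base iteration. We ask what the best centres can achieve, and what is gained by having more of them.

The practical importance of the centre is discussed in [4]. Once the centre is fixed, Veinott's method [2] is Kelley's method applied to a gauge function [6], and Kelley's method can be exponentially slow [7, Section 3.3.2]. This leaves open whether a centre adapted to the problem removes the difficulty. In the other direction, the usual compactness argument gives estimates that grow as the accuracy increases and as the centre approaches the boundary. We know of no earlier estimates for the best centres.

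We determine the worst-case count for the best $m$ centres up to a constant factor in its logarithm (Theorem 4). Good centres remove all dependence on the accuracy and on the geometry of the problem. Their construction uses the solution, so this part is an existence statement. No rule for selecting $m$ centres, even an adaptive one that knows the solution, avoids a count exponential in $n/m$. Like the example in [7], this lower estimate uses the freedom to choose among optimal solutions of the auxiliary problems.

Two earlier ideas enter the upper estimate. One is the packing of half-size copies of a convex body, due to Danzer and Grünbaum [8]. The other is the representation of a point of a polytope as an average of points in faces of low dimension, due to Barba et al. [9] and Dobbins [10].

## 2. Problem Settings

Consider the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $D\subset\mathbb R^n$ is closed and convex with nonempty interior. We assume that (1) has a solution $x^*$, and put $f^*=f(x^*)$.

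Let $C$ be a closed convex set, $v\in\operatorname{int}C$ and $u\notin\operatorname{int}C$. The segment $[v,u]$ meets the boundary of $C$ in exactly one point, the *exit point*. A *cut of $u$ from $v$* is a closed half-space that contains $C$ and has the exit point on its boundary. Points $u_1,\dots,u_N\notin C$ form a *chain for $v$* if each $u_i$ has a cut from $v$ that contains $u_{i+1},\dots,u_N$. A subsequence of a chain is a chain.

For a compact convex set $P$ and $a\in P$, put

$$L_P(a)=\{w:\ a\pm\tau w\in P\text{ for some }\tau>0\},\qquad \operatorname{skel}_sP=\{a\in P:\dim L_P(a)\le s\}.$$

Here $L_P(a)$ is the linear subspace parallel to the smallest face containing $a$. An *exposed face* of $P$ is a nonempty zero set in $P$ of an affine function that is nonnegative on $P$. In particular, $P$ itself is an exposed face. We use three published facts.

* **(F1)** A half-space whose boundary passes through the centroid of a convex body contains at least the fraction $1/e$ of its volume [11].
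* **(F2)** Any two exposed points of a convex body $Z$ are joined by a path in $\operatorname{skel}_1Z$ [12].
* **(F3)** Every point of $\operatorname{skel}_sP$ is a limit of points that lie in exposed faces of $P$ of dimension at most $s$ [13].

## 3. Minimization Method

We state the method with $m$ centres for each set. For $m=1$ it is the method of [3]. Take

$$v'_1,\dots,v'_m\in\operatorname{int}D,\qquad v''_1,\dots,v''_m\in\operatorname{int}\operatorname{epi}f.$$

The *initial data* are a compact convex set $M_0\ni x^*$, a closed convex set $G_0\supset\operatorname{epi}f$, a number $\bar\gamma\le\min_{M_0}f$, and positive tolerances $\varepsilon_k\to0$. Start with $i=k=0$.

1. Let $u_i=(y_i,\gamma_i)$ be any solution of
$$\min\{\gamma:\ (x,\gamma)\in G_i,\ x\in M_k,\ \gamma\ge\bar\gamma\}.\tag{2}$$
2. Let $\bar u_i$ be the exit point of $[v''_1,u_i]$ from $\operatorname{epi}f$. If $\bar u_i=u_i$ and $y_i\in D$, stop. Otherwise take one cut of $u_i$ from each $v''_j$, and let $H_i$ be their intersection.
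3. If $\|\bar u_i-u_i\|>\varepsilon_k$, put $G_{i+1}=G_i\cap H_i$, increase $i$ and return to Step 1.
4. Record the *base point* $x_k=y_i$ and the value $\sigma_k=\gamma_i$. Put $G_{i+1}=S_i\cap H_i$, where $S_i\supset\operatorname{epi}f$ is any closed convex set.
5. If $x_k\notin D$, obtain $M_{k+1}$ by intersecting $M_k$ with one cut of $x_k$ from each $v'_j$. Otherwise put $M_{k+1}=M_k$.
6. Increase $i$ and $k$ and return to Step 1.

A *run* is any execution of these steps, with any choice of solutions of (2), of cuts and of sets $S_i$. A run is *without discarding* if always $S_i=G_i$.

The points $(x^*,f^*)$ and $(y_i,f(y_i))$ are feasible in (2). Hence $\gamma_i\le f^*$ and $\gamma_i\le f(y_i)$, and Step 2 is well defined. Let $\Lambda$ be a Lipschitz constant of $f$ on the convex hull of $M_0$ and the projection of $v''_1$ to $\mathbb R^n$. Since $\|\bar u_i-u_i\|\le\varepsilon_k$ at Step 4,

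$$\sigma_k\le f^*,\qquad \sigma_k\le f(x_k)\le\sigma_k+(1+\Lambda)\varepsilon_k.\tag{3}$$

So the tolerances control how far $f(x_k)$ can exceed $f^*$. They do not control how far it falls below $f^*$. Call $x_k$ *$\delta$-bad* if

$$f(x_k)\le f^*-\delta.$$

If $x_k$ is not $\delta$-bad and $(1+\Lambda)\varepsilon_k\le\delta$, then (3) gives $|f(x_k)-f^*|\le\delta$ and $f^*-2\delta\le\sigma_k\le f^*$.

Let $N(n,m)$ be the least number with the following property: for every problem (1) in $\mathbb R^n$, all initial data and every $\delta>0$, the centres can be chosen so that no run has more than $N(n,m)$ $\delta$-bad base points. Even the finiteness of $N(n,m)$ requires proof.

## 4. Upper Estimates

We begin with a packing argument in the manner of [8].

**Lemma 1.** Let $Q$ be a convex body of dimension $s\ge1$ with centroid $v$, and let $0\le t<1$. Suppose that points $p_1,\dots,p_N\in Q$ and affine functions $\ell_1,\dots,\ell_N$ satisfy

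$$\ell_i\le1\text{ on }Q,\qquad \ell_i(v)=0,\qquad \ell_i(p_i)=1,\qquad \ell_i(p_r)\le t\quad(r>i).$$

Then $N\le e\left(\frac{2-t}{1-t}\right)^s$.

**Proof.** Put $\lambda=(1-t)/(2-t)$ and

$$Q_i=(1-\lambda)p_i+\lambda\{q\in Q:\ell_i(q)>0\}\subset Q.$$

By (F1), $\operatorname{vol}Q_i\ge\lambda^s\operatorname{vol}Q/e$. On $Q_i$ we have $\ell_i>1-\lambda$. On $Q_r$ with $r>i$ we have $\ell_i\le(1-\lambda)t+\lambda=1-\lambda$. Hence the sets $Q_i$ are disjoint, and $N\lambda^s\le e$. ∎

When the solution is unique, this already gives a good centre, and even controls the distance to the solution.

**Theorem 1.** Let $m=1$, let $x^*$ be the only solution of (1), and let $\delta>0$. There are a centre $v'_1$ and a number $\eta>0$ with the following property. If $(1+\Lambda)\varepsilon_k\le\eta$ for all $k$, then every run has at most $3\cdot2^n$ base points with $\|x_k-x^*\|\ge\delta$.

**Proof.** Fix $t\in(0,1)$ with $e\left(\frac{2-t}{1-t}\right)^n\le3\cdot2^n$. The sets $Q=\{x\in D:f(x)\le f^*+\eta\}$ are convex bodies that shrink to $x^*$ as $\eta\to0$. Choose $\eta$ so that $\operatorname{diam}Q\le t\delta/2$, and let $v'_1$ be the centroid of $Q$.

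Suppose that $\|x_k-x^*\|\ge\delta$. Then $x_k\notin Q$, while $f(x_k)\le f^*+\eta$ by (3). Hence $x_k\notin D$. The exit point $p_k=v'_1+t_k(x_k-v'_1)$ lies in $Q$ by convexity of $f$. Since $\|x_k-v'_1\|\ge\delta/2$, we get $t_k\le t$.

Write the cut of $x_k$ as $\{\ell_k\le1\}$ with $\ell_k(v'_1)=0$. Then $\ell_k(p_k)=1$. For any later index $r$ of the same kind, $\ell_k(p_r)=t_r\ell_k(x_r)\le t$. Lemma 1 now applies. ∎

To use several centres, we split the inequality that certifies the optimal value into $m$ inequalities. Each will lie in a face of the polar set of dimension about $n/m$ and will receive its own centre. The next two lemmas construct the centre for one face.

**Lemma 2.** Let $\Phi$ be a compact convex set of dimension $s$, and let $b$ lie in its relative interior. There is an affine function $\rho$, positive on $\Phi$ and with $\rho(b)=1$, that has the following property. If affine functions $g_1,\dots,g_N$ and points $a_1,\dots,a_N\in\Phi$ satisfy

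$$g_i(b)>0,\qquad \frac{g_i(a_i)}{\rho(a_i)}=\max_{\Phi}\frac{g_i}{\rho},\qquad g_r(a_i)\le0\quad(r>i),\tag{4}$$

then $N\le2^{s+2}$.

**Proof.** If $s=0$, take $\rho=1$; then (4) forces $N\le1$. Let $s\ge1$. Let $Q$ be the set of affine functions $\varphi$ on the affine hull of $\Phi$ such that $\varphi\ge0$ on $\Phi$ and $\varphi(b)=1$. It is an affine copy of the polar of $\Phi$ about $b$, so it is a convex body of dimension $s$. Let $\rho$ be its centroid. As an interior point of $Q$, the function $\rho$ is positive on $\Phi$.

Put $\kappa_i=g_i(a_i)/\rho(a_i)\ge g_i(b)>0$ and $\psi_i=\rho-g_i/\kappa_i$. By (4),

$$\psi_i\ge0\text{ on }\Phi,\qquad\psi_i(a_i)=0,\qquad\psi_i(b)<1,\qquad\psi_r(a_i)\ge\rho(a_i)\quad(r>i).$$

For $r\ge2$ we have $\psi_r(a_1)>0$. A nonnegative affine function that is not identically zero on $\Phi$ is positive in the relative interior, so $\psi_r(b)>0$. Therefore $\varphi_r=\psi_r/\psi_r(b)$ belongs to $Q$, and $\varphi_r(a_i)\ge\rho(a_i)$ for $i<r$.

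Apply Lemma 1 with $t=0$ to the points $\varphi_2,\dots,\varphi_N$ and the functions $\ell_i(\varphi)=1-\varphi(a_i)/\rho(a_i)$. It gives $N\le1+e2^s\le2^{s+2}$. ∎

Now let $C\subset\mathbb R^d$ be closed and convex with $0\in\operatorname{int}C$. Its polar

$$P=\{a:\langle a,x\rangle\le1\text{ for all }x\in C\}$$

is compact and convex and contains $0$. A point $v$ is interior to $C$ exactly when $\langle a,v\rangle<1$ for all $a\in P$.

Every cut of a point $u\notin C$ from $v$ has the form $\{x:\langle a^*,x\rangle\le1\}$ with $a^*\in P$, and

$$a^*\ \text{ maximizes }\ \frac{\langle a,u\rangle-1}{1-\langle a,v\rangle}\ \text{ over }a\in P.\tag{5}$$

Indeed, let $(1-t)v+tu$ be the exit point. Then $t(\langle a,u\rangle-1)\le(1-t)(1-\langle a,v\rangle)$ for all $a\in P$, with equality at $a^*$. This is the polar form of the gauge interpretation in [6].

**Lemma 3.** Let $\Phi$ be an exposed face of $P$ of dimension $s$, and let $b$ lie in its relative interior. Let $U\subset\mathbb R^d$ be bounded and $\delta>0$. Then there is $v\in\operatorname{int}C$ such that every chain for $v$ in the set $\{u\in U:\langle b,u\rangle\ge1+\delta\}$ has length at most $2^{s+2}$.

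**Proof.** Extend the function $\rho$ of Lemma 2 to an affine function on $\mathbb R^d$. Let $\omega$ be affine and nonnegative on $P$, with zero set $\Phi$ in $P$. The compact set $P\cap\{\rho\le0\}$ misses $\Phi$, so $\rho_\mu=\rho+\mu\omega$ is positive on $P$ for all large $\mu$. Since $0\in P$, we can write

$$\rho_\mu(a)=\rho_\mu(0)\,(1-\langle a,v_\mu\rangle),\qquad v_\mu\in\operatorname{int}C.$$

We show that $v_\mu$ is suitable for large $\mu$.

Suppose not. Then, along a sequence $\mu\to\infty$, the given set contains chains $u^\mu_1,\dots,u^\mu_N$ for $v_\mu$ with $N=2^{s+2}+1$. Let $a_i^\mu\in P$ describe their cuts. Passing to a subsequence, assume that $u_i^\mu\to u_i$ and $a_i^\mu\to a_i$. Put

$$g_i^\mu(a)=\langle a,u_i^\mu\rangle-1,\qquad g_i(a)=\langle a,u_i\rangle-1.$$

Then $g_i(b)\ge\delta$, and $g_r(a_i)\le0$ for $r>i$. Since $\rho_\mu=\rho$ on $\Phi$, property (5) gives

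$$\frac{g_i^\mu(a_i^\mu)}{\rho_\mu(a_i^\mu)}\ge\frac{g_i^\mu(a)}{\rho(a)}\qquad(a\in\Phi).\tag{6}$$

For $a=b$ the right side is at least $\delta$. Hence $g_i^\mu(a_i^\mu)>0$ and the numbers $\rho_\mu(a_i^\mu)$ are bounded. It follows that $\omega(a_i^\mu)\to0$, so $a_i\in\Phi$.

For large $\mu$ we therefore have $0<\rho(a_i^\mu)\le\rho_\mu(a_i^\mu)$. Thus (6) remains true with $\rho$ in place of $\rho_\mu$. In the limit, $a_i$ maximizes $g_i/\rho$ on $\Phi$. All conditions (4) hold, which contradicts Lemma 2. ∎

The next lemma provides the splitting. For polytopes it is known [9, 10]. We adapt the argument to general convex sets by means of (F2).

**Lemma 4.** Let $P$ be a compact convex set, and let $E_s$ be the closure of $\operatorname{skel}_sP$. If $m$ is a power of two, then every point of $E_s$ is the arithmetic mean of $m$ points of $E_{\lceil s/m\rceil}$.

**Proof.** By iteration it suffices to treat $m=2$. Put $E=E_{\lceil s/2\rceil}$. The set $\frac12(E+E)$ is compact, so it suffices to show that it contains every $b\in\operatorname{skel}_sP$.

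The set $Z=(P-b)\cap(b-P)$ is compact, convex and symmetric, and it spans $L_P(b)$. If $Z=\{0\}$, then $b\in E$ and we are done. Otherwise note that for $z\in Z$

$$L_P(b\pm z)\subset L_P(b),\qquad L_Z(z)=L_P(b+z)\cap L_P(b-z).$$

For $z\in\operatorname{skel}_1Z$ this gives $\dim L_P(b+z)+\dim L_P(b-z)\le s+1$. Hence at least one of the points $b\pm z$ lies in $E$.

Take an exposed point $z_0$ of $Z$. By (F2), some path $\Gamma\subset\operatorname{skel}_1Z$ joins $z_0$ to $-z_0$. The connected set $\Gamma\cup(-\Gamma)$ is covered by its two closed subsets on which $b+z\in E$ and $b-z\in E$, respectively. The map $z\mapsto-z$ exchanges these subsets, so both are nonempty. They therefore have a common point $z$, and $b$ is the midpoint of $b+z,\ b-z\in E$. ∎

**Lemma 5.** Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $h$ be a nonconstant affine function with $\max_Ch=0$. Let $U$ be bounded, $\delta>0$, and $m$ a power of two. Then there are $v_1,\dots,v_m\in\operatorname{int}C$ such that any sequence in $\{u\in U:h(u)\ge\delta\}$ that is a chain for every $v_j$ has length at most

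$$4m\,2^{\lceil(d-1)/m\rceil}.$$

**Proof.** Move the origin into $\operatorname{int}C$. Then $h(0)<0$, and after scaling $h$ and $\delta$ we have $h(u)=\langle c,u\rangle-1$ with $c\in P$. Since $\max_Ch=0$, no point $(1+\tau)c$ with $\tau>0$ belongs to $P$. Thus $c\in\operatorname{skel}_{d-1}P$.

Put $s=\lceil(d-1)/m\rceil$. By Lemma 4, $c$ is the mean of $m$ points of $E_s$. By (F3), these can be approximated by points $b_1,\dots,b_m$, each in the relative interior of an exposed face of dimension at most $s$, so closely that

$$\Big|\Big\langle\frac1m\sum_jb_j-c,\ u\Big\rangle\Big|\le\frac\delta2\qquad(u\in U).$$

Let $v_j$ be given by Lemma 3 for $b_j$ and $\delta/2$. Every term $u$ of the sequence satisfies $\langle b_j,u\rangle\ge1+\delta/2$ for some $j$. The terms that do so for a given $j$ form a chain for $v_j$, so there are at most $2^{s+2}$ of them. ∎

We return to the method. The solution of (1) need no longer be unique.

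**Theorem 2.** Let $m$ be a power of two. Fix problem (1), the initial data and $\delta>0$.

(a) There are centres $v'_1,\dots,v'_m$ such that, for arbitrary $v''_1,\dots,v''_m$, every run has at most $4m\,2^{\lceil(n-1)/m\rceil}$ $\delta$-bad base points.

(b) There are centres $v'_j,v''_j$ such that every run without discarding satisfies $\sigma_k>f^*-\delta$ for $k\ge4m\,2^{\lceil n/m\rceil}$. If $D=\mathbb R^n$, it also satisfies $\gamma_i>f^*-\delta$ for $i\ge4m\,2^{\lceil n/m\rceil}$.

**Proof.** (a) By optimality there is $g\in\partial f(x^*)$ with $\langle g,x-x^*\rangle\ge0$ on $D$. If $g=0$, there are no $\delta$-bad points. Otherwise apply Lemma 5 with $C=D$, $U=M_0$ and $h(x)=\langle g,x^*-x\rangle$.

Since $f\ge f^*-h$, each $\delta$-bad point has $h(x_k)\ge\delta$. In particular it lies outside $D$ and is cut from every centre. Cuts of $D$ are never discarded, so any finitely many $\delta$-bad points, taken in order, form a chain for every $v'_j$.

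(b) Apply Lemma 5 in $\mathbb R^{n+1}$ with

$$C=\operatorname{epi}f\cap(D\times\mathbb R),\qquad U=M_0\times[\bar\gamma,f^*],\qquad h(x,\gamma)=f^*-\gamma.$$

Put $v''_j=v_j$, and let $v'_j$ be the projection of $v_j$ to $\mathbb R^n$.

Let $u=(x_k,\sigma_k)$ with $\sigma_k\le f^*-\delta$, so that $u\notin C$. The exit point of $[v_j,u]$ from $C$ lies on the boundary of $\operatorname{epi}f$ or of $D\times\mathbb R$. In the first case the cut from $v''_j$ made at Step 2 is also a cut for $C$. In the second case $x_k\notin D$, and the product of $\mathbb R$ with the cut from $v'_j$ made at Step 5 is a cut for $C$.

No cut is discarded, so such points $u$ form a chain for every $v_j$. As $\sigma_k$ is nondecreasing, the first claim follows. If $D=\mathbb R^n$, only the first case occurs, and the argument applies to all the points $u_i$. ∎

For linear programs the estimate applies to the exact optimal value. Let $D$ be a polyhedron, $f$ linear and $G_0=\operatorname{epi}f$. Consider runs without discarding in which all cuts of $D$ are facet inequalities. Then $\sigma_k=f(x_k)=\min_{M_k}f$ has finitely many possible values. Taking $\delta$ small in (a) gives $\sigma_k=f^*$ for $k\ge4m\,2^{\lceil(n-1)/m\rceil}$, however many facets $D$ has.

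## 5. Lower Estimates

We need a family of sets supplied by Gilbert's greedy argument [14].

**Lemma 6.** For $p\ge1$, a set of $4p$ elements has subsets $X_0,\dots,X_{N-1}$ of size $p$ such that $N\ge2^{p/2}$ and $|X_r\setminus X_k|>p/3$ for $r\ne k$.

**Proof.** The number of words in $\{1,2,3,4\}^p$ within Hamming distance $p/3$ of a given word is

$$\sum_{i\le p/3}\binom pi3^i\le8^{p/3}\sum_{i=0}^p\binom pi\Big(\frac38\Big)^i=\Big(\frac{11}4\Big)^p.$$

So a maximal family of words with pairwise distances greater than $p/3$ has at least $(16/11)^p\ge2^{p/2}$ members. Replace each word $w$ by the set $\{(q,w_q):1\le q\le p\}$. ∎

In the next theorem $x=(z,\xi)\in\mathbb R^{n-1}\times\mathbb R$, and

$$f(x)=\xi,\qquad M_0=[0,1]^{n-1}\times[-\delta,1],\qquad\bar\gamma=-\delta.\tag{7}$$

The set $G_0$, the tolerances, the centres $v''_j$ and the sets $S_i$ are arbitrary.

**Theorem 3.** (a) Let $p=\lfloor(n-1)/(16m)\rfloor\ge1$ and $\delta=1/12$. There is a polyhedral cone $D$ with $f^*=0$ such that, for any centres $v'_1,\dots,v'_m$, some run has

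$$f(x_k)=\sigma_k=-\delta\qquad(0\le k<2^{p/2}).$$

This remains true if the centres for Step 5 are selected during the run, after $x_k$ is known, provided that at most $m$ different points are used in total.

(b) Let $n\ge2$ and $\delta=1/(n-1)$. There is a polyhedral cone $D$ with $f^*=0$ such that, for any number of arbitrary centres, some run has at least $n-1$ $\delta$-bad base points.

**Proof.** Both parts use one observation. Suppose that $x=(z,-\delta)\in M_k$ and $f^*=0$. The point $(x,-\delta)$ lies on the boundary of $\operatorname{epi}f$ and has $\gamma=\bar\gamma$, so it solves (2). If it is selected, then $\bar u_i=u_i$ and $x\notin D$. Hence $x$ becomes the base point $x_k$, and it is $\delta$-bad.

(a) Arrange $16mp$ of the coordinates of $z$ into $4p$ blocks of length $4m$. Denote them by $z_{\beta l}$, where $\beta$ is the block and $1\le l\le4m$. For each map $\pi$ from the blocks to $\{1,\dots,4m\}$ put

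$$\ell_\pi(z)=\frac1p\Big(\frac1{4m}\sum_{\beta,l}z_{\beta l}-\sum_\beta z_{\beta,\pi(\beta)}\Big),\qquad F=\max_\pi\ell_\pi,\qquad D=\operatorname{epi}F.$$

Then $pF(z)$ is the sum over the blocks of the mean entry minus the least entry. Thus $F\ge0$, the origin solves (1), and $f^*=0$.

At a boundary point $(\bar z,F(\bar z))$ we always use the cut $\ell_\pi(z)\le\xi$ in which $\pi(\beta)$ is the first position of a least entry in block $\beta$ of $\bar z$. For a centre $v=(w,\zeta)$, let $\tau_\beta(v)$ be the first position of a least entry in block $\beta$ of $w$.

Take sets of blocks $X_0,\dots,X_{N-1}$ from Lemma 6. Let $T^k_\beta$ consist of the positions $\tau_\beta(v)$ of the centres used before base iteration $k$, so that $|T_\beta^k|\le m$. Define $z^k$ by

$$z^k_{\beta l}=1\quad\text{if }\beta\in X_k\text{ and }l\in T^k_\beta,$$

with all other coordinates zero. We prove by induction on $r$ that $(z^r,-\delta)\in M_r$ for $r<N$, and select this point as $x_r$.

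The point lies in $M_0$. Consider a cut $\ell_\pi(z)\le\xi$ made from a centre $v=(w,\zeta)$ at an iteration $k<r$. Its exit point has $\bar z=(1-t)w+tz^k$ with $0<t<1$. In a block $\beta\notin X_k$ the vector $z^k$ vanishes, so there $\bar z$ is a positive multiple of $w$. Consequently

$$\pi(\beta)=\tau_\beta(v)\in T_\beta^r\qquad(\beta\notin X_k).$$

It follows that $z^r_{\beta,\pi(\beta)}=1$ for every $\beta\in X_r\setminus X_k$. The vector $z^r$ has at most $mp$ entries equal to one. Hence

$$\ell_\pi(z^r)\le\frac1p\Big(\frac{mp}{4m}-|X_r\setminus X_k|\Big)<\frac14-\frac13=-\delta.$$

Thus $(z^r,-\delta)$ satisfies every earlier cut, and the induction is complete. The definition of $z^r$ involves only centres already used, so the argument also covers centres selected during the run.

(b) Define $D$ by the $n-1$ inequalities

$$\frac1{n-1}\sum_qz_q-z_l\le\xi,\qquad l=1,\dots,n-1.$$

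Their sum gives $\xi\ge0$, so $f^*=0$. Let $z^{(l)}$ have a zero in position $l$ and ones elsewhere. The point $(z^{(l)},-\delta)$ violates only the $l$-th inequality. From any centre, its exit point satisfies the other inequalities strictly, so its cut is the $l$-th inequality. These $n-1$ points can therefore be selected one after another. ∎

Every solution selected in this proof is a vertex of $M_0\times[\bar\gamma,\infty)$, and hence an extreme point of the feasible set of (2). So requiring basic solutions does not avoid the estimate.

The same example limits the centres of the epigraph. Minimize $F$ over $\mathbb R^{n-1}$ with $M_0=[0,1]^{n-1}$, $G_0=\mathbb R^n$ and $\bar\gamma=-1/12$. For any $v''_1,\dots,v''_m$, the induction in (a) gives a run without discarding in which $\gamma_i=-1/12$ for $0\le i<2^{p/2}$. Thus exponential growth in $n/m$ is also unavoidable in Theorem 2(b).

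Combining the estimates answers the question of the Introduction.

**Theorem 4.** For $n\ge2$ and $1\le m\le n$,

$$\max\big\{n-1,\ 2^{\,n/(32m)-1/2}\big\}\ \le\ N(n,m)\ \le\ 8m\,4^{n/m},$$

and $N(n,1)\le2^{n+1}$. Consequently, for $n\ge3$ and $1\le m\le n$,

$$\log N(n,m)=\Theta\Big(\frac nm+\log n\Big)$$

with absolute constants. For a sequence $m=m(n)\le n$, the numbers $N(n,m)$ are bounded by a polynomial in $n$ if and only if $m=\Omega(n/\log n)$.

**Proof.** The bound $N(n,m)\ge n-1$ is Theorem 3(b). Put $p=\lfloor(n-1)/(16m)\rfloor$, so that $p\ge n/(16m)-1$. We have $N(n,m)\ge2^{p/2}$, by Theorem 3(a) if $p\ge1$ and by the preceding bound if $p=0$.

For the upper estimate take a power of two $m'$ with $m/2<m'\le m$. Choose $m'$ centres by Theorem 2(a) and the others arbitrarily. Additional cuts do not affect the chain property used in its proof. Hence

$$N(n,m)\le4m'\,2^{\lceil(n-1)/m'\rceil}\le8m\,4^{n/m}.$$

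For $m=1$ the middle expression equals $2^{n+1}$. The remaining assertions follow by taking logarithms. ∎

We have not determined the exact constant in the exponent. It also remains open whether some problem is exponentially hard for every centre when all the auxiliary problems (2) have unique solutions.
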